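\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dA}{d_{\mathrm{AIRM}}}
\newcommand{\dT}{d_{\mathcal T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Finite-Window Information Geometry of Stationary Covariance Models:
The Sharp Order of the Affine-Invariant Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher--Rao distance within the model of $N$ samples of a zero-mean proper complex Gaussian stationary process is the least length of a path of Toeplitz covariance matrices. The affine-invariant Riemannian distance drops the Toeplitz constraint. For two fixed continuous positive spectra, the two distances are asymptotically equal. We show that this agreement is not uniform, even up to a constant factor. For all sufficiently large $N$, their worst-case ratio lies between $0.703\sqrt{\log N}$ and $0.708\sqrt{\log N}$. The lower bound comes from spectral lines arranged along a binary tree, and it applies to every connecting Toeplitz path.

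For spectra with values in $[m,\rho m]$, where $N\ge2$ and $\rho\ge e^2$, the worst-case ratio has order $\sqrt{\log\min\{N,\log\rho\}}$. No other congruence-invariant dissimilarity has a better worst-case factor on the Toeplitz cone, and the same factor occurs in the shape geometry of elliptical models with a fixed regular radial law. We also construct one pair of pure point spectral measures whose ratio grows like $\sqrt{\log N}$ along a subsequence.
\end{abstract}

\section{Introduction}

A window of $N$ samples from a zero-mean proper complex Gaussian wide-sense stationary (WSS) process is described by a positive definite Toeplitz matrix. The Fisher information of this model is the restriction of the affine-invariant Riemannian metric (AIRM) to such matrices. Two distances result. The Fisher--Rao distance $\dT$ of the stationary model minimizes length over Toeplitz paths. The distance $\dA$ minimizes over all positive definite paths, and it has a closed form. How much is lost by using the second in place of the first?

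Yang, Li and Yu \cite{YLY} prove that, for fixed continuous positive spectra, $N^{-1/2}\dA$ converges to the $L^2$ distance between the log-spectra. The limiting geometry goes back to Whittle's information formula and to \cite{Amari}; see also \cite{Georgiou}. It follows easily that $N^{-1/2}\dT$ has the same limit. One might therefore hope to strengthen their theorem to a comparison that is uniform over the spectra, at least up to a constant factor. This paper shows that no such comparison exists, and determines the order of the best possible one.

It is known that AIRM geodesics do not preserve Toeplitz structure \cite{EJK}, whereas paths made of linear combinations of the endpoints do \cite{MDVS}. Bounding a Fisher--Rao distance below by an ambient distance and above by the length of an explicit path is a standard method \cite{Nielsen}. The closest quantitative result is due to Sharon and Kuhnle \cite{SK}. They show that the worst-case ratio of the length of a straight segment to the AIRM distance is $\Theta(\sqrt{\log N})$. This gives the order of our upper bound, but it gives no lower bound on $\dT$. Indeed, their extremal pairs are diagonal, and in the Fourier basis such pairs are joined by an AIRM geodesic of circulant matrices. The explicit distance in reflection coefficients \cite{ABY} belongs to a different metric. We know of no earlier result showing that $\dT/\dA$ is unbounded.

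The difficulty is to exclude every shortcut in the Toeplitz cone. We attach two scalar functionals of the covariance to each internal vertex of a binary tree. Along any short Toeplitz path, most of these functionals must cross a prescribed interval, where vertices are weighted so that each level counts equally. Positivity of the spectral measure prevents a vertex and one of its ancestors from crossing at the same time. The costs of the $K$ levels therefore add, while in the unconstrained cone they add only in squares. This produces a ratio of order $\sqrt K$. Widely separated scales have been used before for lower bounds in logarithmic barrier geometry \cite{ABGJ}, and we borrow that general idea.

There are three contributions.
\begin{itemize}
\item We prove that $\sup\dT/\dA\ge(2-\sqrt2-o(1))\sqrt{\log_2N}$. The leading constant is within $0.5\%$ of an upper bound that holds for every convex set of covariance matrices.
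\item We realize the construction by smooth spectra whose dynamic range does not depend on the window length. This determines the order of the worst-case ratio under the hypotheses of \cite[Theorem 3.1]{YLY}.
\item We extend the obstruction to all congruence-invariant dissimilarities, to elliptical shape models, and to a fixed pair of processes with pure point spectra.
\end{itemize}

Section~2 states the main theorem and proves the upper bounds. Section~3 contains the tree construction, and Section~4 realizes it by spectral densities. Section~5 gives the extensions, and Section~6 concludes.

\section{Intrinsic and Ambient Covariance Geometry}

\subsection{Two Distances on Toeplitz Covariance Matrices}

Let $\mathcal P_N$ be the cone of $N\times N$ Hermitian positive definite matrices, and let $\mathcal T_N$ consist of its Toeplitz members. We identify matrices with Hermitian forms and write $R(q)=R(q,q)$. Logarithms are natural unless a base is shown. For $\varphi\in\mathbb C^N$, put
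\[
\widehat\varphi(\omega)=\sum_{k=0}^{N-1}\varphi[k]e^{jk\omega},
\qquad
T_N(S)(\varphi)=\frac1{2\pi}\int_{-\pi}^{\pi}S|\widehat\varphi|^2\,d\omega .
\]
For a spectral measure $\mu$, put $T_N(\mu)(\varphi)=\int|\widehat\varphi|^2d\mu$. We use two classical facts \cite{GS}. Every member of $\mathcal T_N$ equals $T_N(S)$ for a continuous positive (autoregressive) density $S$. It also equals $T_N(\mu)$ for a finitely supported positive measure $\mu$.

The speed of a piecewise $C^1$ path $R_t$ is
\[
\|\dot R\|_R=\|R^{-1/2}\dot RR^{-1/2}\|_{\mathrm F}.
\]
It does not depend on the choice of basis, and its square is the Gaussian Fisher information. The infimum of the lengths of paths from $A$ to $B$ in $\mathcal P_N$ is
\[
\dA(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_{\mathrm F}.
\]
Let $\dT(A,B)\ge\dA(A,B)$ be the infimum over paths in $\mathcal T_N$.

Suppose first that $S_1,S_2$ are fixed, continuous and positive, and let
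\[
d_{\mathrm{FR}}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log^2(S_2/S_1)\,d\omega .
\]
By \cite[Theorem 3.1]{YLY}, $N^{-1/2}\dA(T_N(S_1),T_N(S_2))\to d_{\mathrm{FR}}$. The speed of $T_N(S_1^{1-t}S_2^t)$, divided by $\sqrt N$, tends to $d_{\mathrm{FR}}$ for each $t$ \cite[Section 3.2]{YLY}, and it is at most $\|\log(S_2/S_1)\|_\infty$. By dominated convergence, $N^{-1/2}\dT\to d_{\mathrm{FR}}$ as well. Thus
\begin{equation}\label{eq:fixed}
\frac{\dT(T_N(S_1),T_N(S_2))}{\dA(T_N(S_1),T_N(S_2))}\longrightarrow1
\qquad\text{if }S_1\ne S_2 .
\end{equation}

To measure the uniformity of this limit, define
\[
\Delta_N=\sup_{A,B\in\mathcal T_N,\ A\ne B}\frac{\dT(A,B)}{\dA(A,B)} .
\]
Let $\Delta_N(\rho)$ be the same supremum over pairs generated by continuous spectra with values in a common interval $[m,\rho m]$, $m>0$.

\begin{theorem}[Worst-case distortion of the stationary model]\label{thm:main}
As $N\to\infty$,
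\begin{equation}\label{eq:main}
\boxed{(2-\sqrt2)^2\log_2N-O(\log\log N)\le\Delta_N^2\le\tfrac12\log N+2 .}
\end{equation}
Moreover, there are absolute constants $c,C>0$ such that, for all $N\ge2$ and $\rho\ge e^2$,
\begin{equation}\label{eq:range}
\boxed{c\log\min\{N,\log\rho\}\le\Delta_N(\rho)^2\le C\log\min\{N,\log\rho\}.}
\end{equation}
\end{theorem}

The leading constants for $\Delta_N/\sqrt{\log N}$ are $(2-\sqrt2)/\sqrt{\log2}=0.7036\ldots$ and $1/\sqrt2=0.7071\ldots$.

\subsection{Upper Bounds from Straight Segments}

The order of the first bound below is that of \cite{SK}. We give a proof because we need the constant and the dependence on $\rho$.

\begin{proposition}[Segment bounds]\label{prop:upper}
For $A,B\in\mathcal P_N$, the segment from $A$ to $B$ has length at most $(2+\frac12\log N)^{1/2}\dA(A,B)$. If $\rho^{-1}A\le B\le\rho A$ with $\rho\ge e$, its length is also at most $(e+\sqrt{\log\log\rho})\,\dA(A,B)$.
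\end{proposition}

\begin{proof}
Let $e^{\lambda_i}$ be the eigenvalues of $A^{-1}B$, so that $\dA(A,B)=\|\lambda\|_2$. Parametrize the segment as $(A+e^uB)/(1+e^u)$, $u\in\mathbb R$, and put $\sigma(u)=e^u/(1+e^u)$. The speed is the Euclidean norm of the vector with entries
\begin{equation}\label{eq:logistic}
\sigma(u+\lambda_i)-\sigma(u)=\int_0^{\lambda_i}\sigma'(u+t)\,dt .
\end{equation}
Let $\nu(t)$ count the indices $i$ for which $t$ lies strictly between $0$ and $\lambda_i$. By Minkowski's inequality and $\int\sigma'=1$, the length is at most $\int\sqrt{\nu(t)}\,dt$.

If the positive $\lambda_i$ are listed in decreasing order, the integral over $t>0$ is $\sum_k\lambda_k(\sqrt k-\sqrt{k-1})$. The negative ones give a similar sum. For $k\ge2$,
\[
(\sqrt k-\sqrt{k-1})^2=\Big(\int_{k-1}^k\frac{dx}{2\sqrt x}\Big)^2\le\frac14\log\frac k{k-1}.
\]
Cauchy--Schwarz now gives the first bound.

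For the second, split the integral in \eqref{eq:logistic} at $|t|=1$. Since $\sigma'(u+t)\le e\,\sigma'(u)$ for $|t|\le1$, the inner part contributes at most $e\|\lambda\|_2$ to the length. Since $\int2|t|\nu(t)\,dt=\|\lambda\|_2^2$, Cauchy--Schwarz bounds the contribution of the outer part by
\[
\int_{1\le|t|\le\log\rho}\sqrt{\nu(t)}\,dt\le\|\lambda\|_2\sqrt{\log\log\rho}.\qedhere
\]
\end{proof}

\subsection{Fisher Information of Restrictions}

\begin{lemma}\label{lem:restrict}
Let $R_t$, $0\le t\le1$, be a piecewise $C^1$ path of positive definite forms, of length $\ell$.
\begin{enumerate}
\item[(a)] Restriction to a fixed subspace does not increase the speed.
\item[(b)] For all $t,t'$, we have $e^{-\ell}R_{t'}\le R_t\le e^{\ell}R_{t'}$.
\item[(c)] Let $V_1,\dots,V_r$ be fixed nonzero subspaces. Suppose that, at a time $t$ where the path is differentiable,
$|R_t(q,q')|\le\eta\sqrt{R_t(q)R_t(q')}$ for all $q\in V_a$, $q'\in V_b$ and $a\ne b$. Then, at that time,
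\[
\sum_{a=1}^r\frac1{\dim V_a}\Big(\frac d{dt}\log\det R_t|_{V_a}\Big)^2\le(1+r\eta)\|\dot R_t\|_{R_t}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Use $R_t$ as the inner product and represent $\dot R_t$ by a self-adjoint operator $X$. The speed is $\|X\|_{\mathrm F}$. Restriction replaces $X$ by a compression, which gives (a). Applying (a) to lines and integrating gives (b).

For (c), let $P_a$ be the orthogonal projection onto $V_a$. The derivative in the sum is $\tr(P_aX)$, and its square is at most $\dim V_a\cdot\tr(P_aX^2)$. The summation map $J$ from the orthogonal direct sum of the $V_a$ satisfies $\|J\|^2\le1+r\eta$. Hence $\sum_aP_a=JJ^*\le(1+r\eta)I$, and (c) follows.
\end{proof}

\section{A Binary-Tree Construction}

It is convenient to work on the real line first. Let $\Pi_n$ be the space of complex polynomials of degree less than $n$. A \emph{moment form} is a positive definite form on $\Pi_n$ that can be written as
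\[
R(q,q')=\int_{\mathbb R}\overline q\,q'\,d\mu
\]
with a positive measure $\mu$ that has no atoms. Section~4 will map Toeplitz paths to paths of moment forms without increasing their length.

\subsection{Nested Intervals and Endpoint Forms}

Throughout Sections~3 and~4, $K$ is an integer larger than a suitable absolute constant. Put
\begin{gather*}
H=K^4+1,\qquad n=1+H(2^{K+1}-1),\qquad L=n^2,\qquad\eps=e^{-n^3},\\
h_k=2^{-k/2}L,\qquad\gamma_0=1,\qquad\gamma_{k+1}=e^{h_k}\gamma_k .
\end{gather*}
In particular, $1\le\gamma_k\le e^{4L}$.

The vertices of the tree are the binary words $v$ of length $|v|\le K$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Define centers and local coordinates by
\[
x_\emptyset=0,\qquad x_{v0}=x_v-\eps^{2|v|+1},\qquad x_{v1}=x_v+\eps^{2|v|+1},
\qquad\xi_v(x)=\frac{x-x_v}{\eps^{2|v|}},
\]
and set
\[
D_v=\{x:|\xi_v|<1/\eps\},\qquad Z_v=\{x:2\eps\le|\xi_v|<1/\eps\}.
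\]
The intervals $D_{v0}$ and $D_{v1}$ are disjoint and lie in $D_v\setminus Z_v$. Consequently, the sets $Z_v$ are pairwise disjoint, and $D_u\cap D_v=\emptyset$ for incomparable $u,v$.

For a sign $s\in\{+,-\}$, identified with $\pm1$, define
\[
p_s=\prod_{|v|\le K}\prod_{i=1}^H(\xi_v-si),
\qquad
f^s_{v,i}=\frac i{i-s\xi_v}\quad(1\le i\le H).
\]
Both $p_+$ and $p_-$ have degree $n-1$, and their leading coefficients agree. Their zeros are simple, because the zeros belonging to $v$ lie in $Z_v$. Directly from the definitions,
\begin{equation}\label{eq:step}
|f^s_{v,i}|\le2H\eps\ \text{ outside }D_v,
\qquad
|f^s_{v,i}-1|\le2H\eps\ \text{ on }D_v\setminus Z_v .
\end{equation}
On $Z_w$, every $u\ne w$ satisfies $|\xi_u|<2\eps$ or $|\xi_u|\ge1/\eps$. In both cases $|(\xi_u+i)/(\xi_u-i)|=1+O(H\eps)$. There are fewer than $n$ such factors, so
\begin{equation}\label{eq:ratio}
\Big|\frac{p_-}{p_+}\Big|\ge\frac12\prod_{i=1}^H\Big|\frac{\xi_w+i}{\xi_w-i}\Big|\qquad\text{on }Z_w .
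\end{equation}
Pointwise inequalities are understood away from poles.

By partial fractions, for each sign $s$ every $q\in\Pi_n$ has a unique expansion
\begin{equation}\label{eq:expand}
q=p_s\Big(a_*+\sum_{v,i}a_{v,i}f^s_{v,i}\Big).
\end{equation}
In terms of this expansion, the two endpoint forms are
\begin{equation}\label{eq:endpoints}
\boxed{A_s(q)=|a_*|^2+\sum_{v,i}\gamma_{|v|}|a_{v,i}|^2,\qquad s\in\{+,-\}.}
\end{equation}
The coefficient $a_{v,i}$ is a fixed multiple of the value of $q$ at a zero of $p_s$, and $a_*$ is a fixed multiple of the coefficient of $x^{n-1}$. Thus $A_s$ consists of $n$ spectral lines, one of them at infinity.

\subsection{The Ambient Distance}

\begin{proposition}\label{prop:ambient}
The endpoint forms satisfy $\dA(A_+,A_-)\le(2+\sqrt2)L\sqrt{K+2}$.
\end{proposition}

\begin{proof}
Let $A_+(q)=1$. Denote the coefficients of $q$ in \eqref{eq:expand} by $a$ for the sign $+$ and by $b$ for the sign $-$. Then $b_*=a_*$, $|a_*|\le1$ and $|a_{v,i}|\le\gamma_{|v|}^{-1/2}$. Put
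\[
F_w=a_*+\sum_{u\preceq w}\sum_ia_{u,i},\qquad Y=\max_w\gamma_{|w|}^{1/2}|F_w| .
\]
Consider the point $x$ at which $\xi_w=-i$. There $0<f^+_{w,l}<1$ for all $l$, so \eqref{eq:step} gives
\[
|q(x)/p_+(x)-F_w|\le H\gamma_{|w|}^{-1/2}+2Hn\eps\le n\gamma_{|w|}^{-1/2}.
\]
On the other hand, $q(x)=b_{w,i}(p_-f^-_{w,i})(x)$. By \eqref{eq:ratio} and continuity,
\[
|(p_-f^-_{w,i})(x)|\ge\tfrac12(2H)^{-H}|p_+(x)| .
\]
Hence $\gamma_{|w|}^{1/2}|b_{w,i}|\le2(2H)^H(n+Y)$, and
\begin{equation}\label{eq:Y}
A_-(q)\le1+4n(2H)^{2H}(n+Y)^2 .
\end{equation}

We always have $Y\le n\sqrt{\gamma_K/\gamma_0}$. Now let $1\le k\le K$, and impose the $2^{k-1}$ linear conditions $F_v=0$ for $|v|=k-1$. If $|w|\ge k$, then $F_w$ is a sum of coefficients of depth at least $k$, so $|F_w|\le n\gamma_k^{-1/2}$. If $|w|<k$, choose $v\succeq w$ of depth $k-1$. Then $|F_w|=|F_w-F_v|\le n\gamma_{|w|}^{-1/2}$. Thus $Y\le n\sqrt{\gamma_K/\gamma_k}$ under these conditions.

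Let $\lambda_1\ge\dots\ge\lambda_n$ be the logarithms of the eigenvalues of $A_-$ relative to $A_+$. Put
\[
t_k=\log(\gamma_K/\gamma_k)\le(2+\sqrt2)2^{-k/2}L,
\]
and note that $t_K=0$. For large $K$ we have $1+16n^3(2H)^{2H}\le e^n$. Therefore \eqref{eq:Y} and the min--max principle give
\[
\lambda_1\le n+t_0,\qquad\lambda_i\le n+t_k\quad(i>2^{k-1},\ 1\le k\le K).
\]

The reflection $x\mapsto-x$ interchanges $A_+$ and $A_-$, since $\xi_v(-x)=-\xi_{\bar v}(x)$ for the complementary word $\bar v$. The $\lambda_i$ are therefore symmetric about zero. It follows that
\[
\|\lambda\|_2\le\sqrt2\,n^{3/2}+\sqrt2\Big(t_0^2+\sum_{k=1}^{K-1}2^{k-1}t_k^2\Big)^{1/2}
\le\sqrt2\,n^{3/2}+(2+\sqrt2)L\sqrt{K+1}.
\]
Since $L=n^2$ and $n>2^K$, this proves the claim for large $K$.
\end{proof}

\subsection{A Lower Bound for Every Path}

\begin{theorem}[Length of paths of moment forms]\label{thm:path}
Every piecewise $C^1$ path of moment forms from $A_+$ to $A_-$ has length at least $2L(K-53)$.
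\end{theorem}

\begin{proof}
Let $R_t$, $0\le t\le1$, be such a path, and let $\ell$ be its length. We may assume $\ell\le2KL$. In Steps 1 and 2 we fix $t$ and a measure $\mu$ representing $R=R_t$. No regularity of $\mu$ in $t$ is needed.

For $a\in\mathbb C^H$, write $q_v^s[a]=p_s\sum_ia_if^s_{v,i}$. Define
\[
c_v^s=\min_{1\le i\le H}R(p_sf^s_{v,i}).
\]
Let $\beta_v^s$ be the geometric mean of the $H-1$ eigenvalues of the form $a\mapsto R(q_v^s[a])$ on the hyperplane $\sum_ia_i=0$. Both quantities depend only on $R$, and
\begin{equation}\label{eq:start}
c_v^s=\beta_v^s=\gamma_{|v|}\qquad\text{when }R=A_s .
\end{equation}
We will show that the $\beta_v^s$ can hardly move, and that this forces the $c_v^s$ to move in a definite order.

\medskip
\textit{Step 1: Localization of the test polynomials.}

Let $q=q_v^s[a]$. Lemma~\ref{lem:restrict}(b) gives $R(p_s)\le e^\ell$ and $R(q)\ge e^{-\ell}\|a\|^2$. By \eqref{eq:step}, $|q|^2\le4H^3\eps^2\|a\|^2p_s^2$ outside $D_v$. Since $4H^3\eps e^{4KL}\le1$,
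\begin{equation}\label{eq:local}
\int_{\mathbb R\setminus D_v}|q|^2d\mu\le\eps R(q).
\end{equation}
If $\sum_ia_i=0$, the second part of \eqref{eq:step} gives the same pointwise bound on $D_v\setminus Z_v$. In that case \eqref{eq:local} holds with $Z_v$ in place of $D_v$.

Suppose $q$ and $q'$ are localized in this sense on disjoint sets. Split $\int\overline qq'\,d\mu$ over the first set and its complement. Cauchy--Schwarz gives
\begin{equation}\label{eq:orth}
|R(q,q')|\le2\sqrt\eps\,\sqrt{R(q)R(q')} .
\end{equation}

\medskip
\textit{Step 2: Two consequences of positivity.}

We claim that
\begin{align}
c_v^s&\le4\beta_v^s+96H^3c_u^s&&(u\prec v),\label{eq:order}\\
\beta_w^+&\le64\,(c_u^++c_{u'}^-)&&(u\prec w,\ u'\prec w).\label{eq:swap}
\end{align}
If $u\prec v$, then $|f^s_{u,i}|\ge1/2$ on $D_v$ for all $i$. Hence
\begin{equation}\label{eq:mass}
\int_{D_v}p_s^2\,d\mu\le4c_u^s .
\end{equation}

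At any real point, all but at most one of the numbers $|f^s_{v,i}|$, $1\le i\le H$, are bounded by $2H$. The exceptional term of $\sum_ia_if^s_{v,i}$ thus differs from the whole sum by at most $2H^{3/2}\|a\|$. Consequently,
\[
\sum_i|a_i|^2|f^s_{v,i}|^2\le2\Big|\sum_ia_if^s_{v,i}\Big|^2+12H^3\|a\|^2 .
\]
Choose a unit vector $a$ with $R(q_v^s[a])\le\beta_v^s$. Multiply the last inequality by $p_s^2$ and integrate over $D_v$. By \eqref{eq:local}, the left side becomes at least $c_v^s/2$. By \eqref{eq:mass}, the right side becomes at most $2\beta_v^s+48H^3c_u^s$. This proves \eqref{eq:order}.

For \eqref{eq:swap}, consider a point of $D_w$. If $\xi_w\le1/2$, then $|f^+_{w,i}|\le2$. If $\xi_w>1/2$, the point lies in $Z_w$. Every factor of the product in \eqref{eq:ratio} is then at least $1$, and the $i$th factor is at least $|f^+_{w,i}|$. Hence $|f^+_{w,i}|\le2|p_-/p_+|$. In both cases,
\[
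|p_+f^+_{w,i}|^2\le4(p_+^2+p_-^2)\qquad\text{on }D_w .
\]
By \eqref{eq:local} and \eqref{eq:mass}, $R(p_+f^+_{w,i})\le32(c_u^++c_{u'}^-)$ for every $i$. The arithmetic--geometric mean inequality gives $\beta_w^+\le(H-1)^{-1}\sum_iR(p_+f^+_{w,i})$, and \eqref{eq:swap} follows.

\medskip
\textit{Step 3: Stability of most vertices.}

Fix $s$. The spaces $\{q_v^s[a]:\sum_ia_i=0\}$ have dimension $H-1$ and are localized on the disjoint sets $Z_v$. Lemma~\ref{lem:restrict}(c) and \eqref{eq:orth} give
\[
\sum_v\Big(\frac d{dt}\log\beta_v^s\Big)^2\le\frac2{H-1}\|\dot R_t\|_{R_t}^2 .
\]
Apply Minkowski's integral inequality and sum over the two signs:
\begin{equation}\label{eq:variation}
\sum_{v,s}\Big(\int_0^1\Big|\frac d{dt}\log\beta_v^s\Big|\,dt\Big)^2\le\frac{4\ell^2}{H-1}\le\frac{16L^2}{K^2}.
\end{equation}

Call $v$ \emph{stable} if $|\log\beta_v^s-\log\gamma_{|v|}|\le h_{|v|}/K$ at all times and for both signs. By \eqref{eq:start}, an unstable vertex contributes at least $2^{-|v|}L^2/K^2$ to \eqref{eq:variation}. So, with the weight $2^{-|v|}$ on $v$, the unstable vertices have total weight at most $16$.

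Call $v$ \emph{regular} if $|v|<K$ and both $v$ and $v0$ are stable. Each level has weight one, and $v$ has twice the weight of $v0$. Therefore
\begin{equation}\label{eq:regular}
\sum_{v\text{ regular}}2^{-|v|}\ge K-48 .
\end{equation}

\medskip
\textit{Step 4: Forced crossings and their order.}

For $0\le k<K$, define the disjoint intervals
\[
I_k=\Big(\log\gamma_k+\frac{2h_k}K,\ \log\gamma_{k+1}-\frac{2h_k}K\Big),\qquad|I_k|=\Big(1-\frac4K\Big)h_k .
\]
They move to the right as $k$ increases. For large $K$ we have $e^{h_k/K}>128H^3$ for all $k\le K$.

Let $v$ be regular, with $|v|=k$, and let $u,u'\preceq v$. Then at all times
\begin{equation}\label{eq:exclusive}
\max\{\log c_u^+,\log c_{u'}^-\}>\sup I_k .
\end{equation}
Otherwise \eqref{eq:swap} would give
\[
\beta_{v0}^+\le128\gamma_{k+1}e^{-2h_k/K}<\gamma_{k+1}e^{-h_{k+1}/K},
\]
contrary to the stability of $v0$.

At the endpoint $A_s$, the value $\log c_v^s$ lies below $I_k$ by \eqref{eq:start}. By \eqref{eq:exclusive} with $u=u'=v$, the value $\log c_v^{-s}$ then lies above $I_k$. Thus both $\log c_v^+$ and $\log c_v^-$ cross the whole of $I_k$ along the path.

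Call the pair $(v,s)$ \emph{active} at time $t$ if $v$ is regular and $\log c_v^s\in I_{|v|}$. We claim that distinct pairs which are active at the same time have incomparable vertices. Suppose instead that $(u,s')$ and $(v,s)$ are distinct and active, with $u\preceq v$ and $|v|=k$. If $s'\ne s$, this contradicts \eqref{eq:exclusive}. If $s'=s$, then $u\prec v$ and $c_u^s\le\gamma_k$. By \eqref{eq:order} and the stability of $v$,
\[
c_v^s\le100H^3\gamma_ke^{h_k/K}<\gamma_ke^{2h_k/K},
\]
so $(v,s)$ is not active. This proves the claim.

Incomparable vertices have disjoint sets of descendant leaves. We therefore obtain Kraft's inequality
\begin{equation}\label{eq:kraft}
\sum_{(v,s)\text{ active}}2^{-|v|}\le1 .
\end{equation}

\medskip
\textit{Step 5: Summation of the crossing costs.}

Each $\log c_v^s$ is a minimum of finitely many piecewise $C^1$ functions, so it is absolutely continuous. For almost every $t$, its derivative equals that of any function attaining the minimum. At such a time, choose a minimizing polynomial $p_sf^s_{v,i}$ for each active pair. By Step 4, these polynomials are localized on disjoint intervals $D_v$. Apply Lemma~\ref{lem:restrict}(c) to the lines they span, using \eqref{eq:orth}. Together with \eqref{eq:kraft} and Cauchy--Schwarz, this gives
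\[
\sum_{(v,s)\text{ active}}2^{-|v|/2}\Big|\frac d{dt}\log c_v^s\Big|
\le(1+2n\sqrt\eps)^{1/2}\|\dot R_t\|_{R_t}.
\]
Integrate in $t$. The two crossings at each regular vertex and \eqref{eq:regular} yield
\[
(1+2n\sqrt\eps)^{1/2}\ell\ge2\sum_{v\text{ regular}}2^{-|v|/2}|I_{|v|}|
\ge2L\Big(1-\frac4K\Big)(K-48)\ge2L(K-52).
\]
For large $K$, this implies $\ell\ge2L(K-53)$.
\end{proof}

\section{Realization by Bounded Spectral Densities}

We now place the construction in a narrow frequency band and fill the other frequencies with a common background. This keeps the dynamic range bounded as the window grows.

\begin{theorem}[Spectral realization]\label{thm:realize}
For every sufficiently large $K$ and every $N\ge4n$, there are smooth spectra $S_+,S_-$ with values in a common interval $[m,e^{n^6}m]$, $m>0$, such that
\begin{align*}
\dA(T_N(S_+),T_N(S_-))&\le(2+\sqrt2)L\sqrt{K+2}+2,\\
\dT(T_N(S_+),T_N(S_-))&\ge2L(K-53)-2 .
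\end{align*}
\end{theorem}

\begin{proof}
Let $e_\omega=N^{-1/2}(e^{-jl\omega})_{l=0}^{N-1}$ and $E_\omega=e_\omega e_\omega^{\mathrm H}$. The matrix $E_\omega$ is Toeplitz, and
\[
E_\omega(\varphi)=|\widehat\varphi(\omega)|^2/N,\qquad
\|E_\omega-E_{\omega'}\|_{\mathrm F}\le2N|\omega-\omega'| .
\]
Put $\omega_k=(2k-1)\pi/N$ for $1\le k\le N$. Then $\sum_kE_{\omega_k+\theta}=I$ for every $\theta$. Let $P=\sum_{k\le n}E_{\omega_k}$, which is an orthogonal projection.

\medskip
\textit{Step 1: Embedding the polynomials in the observation space.}

Put $y(\omega)=N\tan(\omega/2)$ and $y_k=y(\omega_k)$ for $k\le n$. Since $N\ge4n$, these points lie in $[\pi/2,4n]$ and are at least $\pi$ apart. The formula
\[
q^\sharp(y)=y^{n-1}q(1/y-2H)
\]
defines a linear automorphism of $\Pi_n$. Define $\iota:\Pi_n\to\mathbb C^N$ by
\[
\widehat{\iota q}(\omega)=G(\omega)\,q^\sharp(y(\omega)),\qquad
G(\omega)=\frac{\sqrt N\,e^{j(N-1)\omega/2}\cos(N\omega/2)}{\cos(\omega/2)\prod_{k\le n}(y(\omega)-y_k)} .
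\]
To see that this is well defined, use partial fractions:
\[
G(\omega)q^\sharp(y(\omega))=\sum_{k\le n}\frac{q^\sharp(y_k)\cos(\omega_k/2)}{\prod_{l\le n,\,l\ne k}(y_k-y_l)}\cdot
\frac{e^{j(N-1)\omega/2}\cos(N\omega/2)}{\sqrt N\sin((\omega-\omega_k)/2)} .
\]
The last fraction is a constant of modulus one times $\widehat{e_{\omega_k}}(\omega)$. Hence $\iota$ is an isomorphism onto the range of $P$, and
\begin{equation}\label{eq:iota}
\|\iota q\|^2\le\sum_{k\le n}|q^\sharp(y_k)|^2 .
\end{equation}

Every $R\in\mathcal T_N$ has a spectral density. The substitution $x=1/y(\omega)-2H$ therefore shows that $q\mapsto R(\iota q)$ is a moment form. By Lemma~\ref{lem:restrict}(a), this pullback does not increase the length of a path.

\medskip
\textit{Step 2: Toeplitz extensions of the endpoint forms.}

The zeros of $p_s$ lie in $[-H,H]$ and are at least $\eps^{2K}/2$ apart. Take their images under $x\mapsto1/(x+2H)$, together with the image $0$ of infinity. This gives $n$ points $\zeta\in[0,1]$, separated by at least $\eps^{2K}/(18H^2)$. By the observation following \eqref{eq:endpoints},
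\[
A_s(q)=\sum_\zeta\alpha_\zeta|q^\sharp(\zeta)|^2,\qquad\alpha_\zeta>0 .
\]
Each $\alpha_\zeta$ is a product of $O(n)$ factors of size between $\eps^{3K}$ and $\eps^{-3K}$, so $|\log\alpha_\zeta|=O(Kn^4)$.

At $\theta_\zeta=2\arctan(\zeta/N)$ we have $0\le N\theta_\zeta/2\le1$, and therefore $|G(\theta_\zeta)|\ge\sqrt N(4n)^{-n}\cos1$. Set
\[
B_s=\sum_\zeta\alpha'_\zeta E_{\theta_\zeta},\qquad
\alpha'_\zeta=\frac{N\alpha_\zeta}{|G(\theta_\zeta)|^2},\qquad\Gamma=e^{n^5}.
\]
For large $K$, uniformly in $N\ge4n$,
\begin{equation}\label{eq:B}
\tr B_s\le\Gamma,\qquad B_s(\iota q)=A_s(q)\ge\Gamma^{-1}\|\iota q\|^2 .
\end{equation}
The last inequality follows from \eqref{eq:iota} and Lagrange interpolation at the points $\zeta$. The Lagrange basis polynomials are bounded by $e^{O(Kn^4)}$ on $[0,4n]$.

Put $\Theta=400\Gamma^3$, and define
\[
U_s=B_s+\Theta(I-P),\qquad W_s=PB_sP+\Theta(I-P).
\]
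The matrix $U_s$ is Toeplitz and pulls back to $A_s$. The matrices $W_\pm$ are block diagonal with a common second block. Hence
\[
W_s\ge\Gamma^{-1}I,\qquad\dA(W_+,W_-)=\dA(A_+,A_-).
\]
Estimating the three remaining blocks of $B_s$ by \eqref{eq:B} gives
\begin{equation}\label{eq:UW}
\|U_s-W_s\|_{W_s}\le2\Gamma\sqrt{\Gamma/\Theta}+\Gamma/\Theta\le\tfrac18 .
\end{equation}
In particular, $U_s\in\mathcal T_N$. Step 1 and Theorem~\ref{thm:path} now give
\[
\dT(U_+,U_-)\ge2L(K-53).
\]

\medskip
\textit{Step 3: Smoothing the spectral lines.}

Let $\eta=(40n\Gamma\Theta)^{-1}$. Choose a smooth periodic function $\psi\ge0$ of mean one, supported in $|\omega|\le\eta/N$, with $\psi=O(N/\eta)$. Define
\[
S_s(\omega)=\eta\Theta+\frac1N\sum_\zeta\alpha'_\zeta\psi(\omega-\theta_\zeta)
+\frac{(1-\eta)\Theta}N\sum_{k>n}\psi(\omega-\omega_k).
\]
The terms of the last sum have disjoint supports, so $\eta\Theta\le S_s\le O(\Theta/\eta)$. The ratio of these bounds is $O(n^2\Gamma^8)$, which is at most $e^{n^6}$ for large $K$.

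The matrix $T_N(\psi(\cdot-\theta)/N)$ is an average of the $E_\omega$ over $|\omega-\theta|\le\eta/N$. It is thus within $2\eta$ of $E_\theta$ in Frobenius norm. Let $B_s^\psi$ and $P^\psi$ be obtained from $B_s$ and $P$ by replacing each $E_\theta$ with this average. The averages over the full grid still sum to $I$, so
\[
T_N(S_s)=B_s^\psi+\Theta I-(1-\eta)\Theta P^\psi .
\]
Consequently,
\[
\|T_N(S_s)-U_s\|_{\mathrm F}\le2\eta\Gamma+3\eta n\Theta\le\frac1{8\Gamma}.
\]
By this and \eqref{eq:UW}, both $T_N(S_s)$ and $U_s$ lie in the convex set $\{R:\|R-W_s\|_{W_s}\le1/4\}$. On that set $R\ge\frac34W_s$, so every segment in it has length less than one. Thus
\[
\dT(T_N(S_s),U_s)\le1,\qquad\dA(T_N(S_s),W_s)\le1 .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Proposition~\ref{prop:upper}, because $\mathcal T_N$ is convex. Since $2/(2+\sqrt2)=2-\sqrt2$, the pair in Theorem~\ref{thm:realize} satisfies
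\[
(\dT/\dA)^2\ge(2-\sqrt2)^2K-O(1).
\]
Also, $\log_2n=K+4\log_2K+O(1)$. Taking the largest $K$ with $4n\le N$ proves \eqref{eq:main}. Taking the largest $K$ with $4n\le N$ and $n^6\le\log\rho$ proves the lower bound in \eqref{eq:range} when $\min\{N,\log\rho\}$ exceeds an absolute constant. In the remaining cases, $\Delta_N(\rho)\ge1$ suffices.
\end{proof}

\section{Extensions to Other Dissimilarities and Observation Models}

\subsection{Congruence-Invariant Dissimilarities}

One could try to reduce the distortion by using a different function of the generalized eigenvalues. This class includes the Thompson distance and every function of an $f$-divergence between the two Gaussian windows. No such choice helps.

\begin{corollary}
Let $F:\mathcal P_N\times\mathcal P_N\to[0,\infty)$ be invariant under simultaneous nonsingular congruence. If $F\le\dT\le CF$ on $\mathcal T_N\times\mathcal T_N$, then $C\ge\Delta_N$.
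\end{corollary}

\begin{proof}
Every pair $(A,B)$ is congruent to a pair $(I,\Lambda)$ with $\Lambda$ circulant. The AIRM geodesic $\Lambda^t$ is circulant, hence Toeplitz. Therefore
\[
F(A,B)=F(I,\Lambda)\le\dT(I,\Lambda)=\dA(A,B).
\]
It follows that $\dT\le C\dA$ on $\mathcal T_N\times\mathcal T_N$.
\end{proof}

\subsection{Elliptical Shape Geometry}

Fix a radial law satisfying the regularity assumptions of \cite[Section 4]{YLY}. The shape Fisher metric on determinant-one matrices is then the AIRM multiplied by a constant $c_{N,\theta}\in(0,\infty)$. The unconstrained shape distance is $\sqrt{c_{N,\theta}}\,\dA$. The shape distance of the stationary model is obtained by allowing only Toeplitz paths of determinant one.

\begin{corollary}
For $N\ge2$ and every such radial law, the supremum of the ratio of the stationary shape distance to the unconstrained shape distance equals $\Delta_N$.
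\end{corollary}

\begin{proof}
The factor $\sqrt{c_{N,\theta}}$ cancels. The map
\[
R\longmapsto\big(N^{-1/2}\log\det R,\ (\det R)^{-1/N}R\big)
\]
identifies each of $\mathcal P_N$ and $\mathcal T_N$ with the Riemannian product of a line and its determinant-one part. Hence the shape ratio is at most $\Delta_N$. Conversely, normalizing the determinants subtracts the same nonnegative number from $\dT^2$ and $\dA^2$. For a nonproportional pair, this cannot decrease their ratio. Proportional pairs have ratio one.
\end{proof}

\subsection{A Fixed Pair of Processes}

The spectra in Theorem~\ref{thm:realize} depend on $N$, as they must by \eqref{eq:fixed}. With general spectral measures, a single pair suffices.

\begin{proposition}\label{prop:fixed}
There are finite positive pure point measures $\mu_1,\mu_2$, each with infinite support, such that
\[
\limsup_{N\to\infty}\frac1{\sqrt{\log_2N}}\,
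\frac{\dT(T_N(\mu_1),T_N(\mu_2))}{\dA(T_N(\mu_1),T_N(\mu_2))}\ge2-\sqrt2 .
\]
\end{proposition}

\begin{proof}
We add atoms in stages, starting from a common unit atom. Suppose that at stage $l$ the current measures $\mu_1,\mu_2$ have the same support $\Omega$, of finite size $r$. Let $p(z)=\prod_{\omega\in\Omega}(z-e^{j\omega})$.

Take the pair of Theorem~\ref{thm:realize} with window length $N_0=4n$, and represent it by finitely supported measures $\nu_1,\nu_2$. A common rotation preserves both distances, so we may assume that their supports avoid $\Omega$. Put
\[
N=N_0+r,\qquad d\mu_i'=d\mu_i+\tau|p(e^{j\omega})|^{-2}d\nu_i,\qquad\tau>0 .
\]
In the basis $\tau^{-1/2}p(z)z^k$, $0\le k<N_0$, the restriction of a Toeplitz form to the multiples of $p$ is Toeplitz. The restriction of $T_N(\mu_i')$ is $T_{N_0}(\nu_i)$. Complete this basis by $z^k$, $0\le k<r$. As $\tau\to0$, the matrix of $T_N(\mu_i')$ in the completed basis tends to the positive definite matrix $T_{N_0}(\nu_i)\oplus T_r(\mu_i)$.

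By Lemma~\ref{lem:restrict}(a), the new pair satisfies the lower bound on $\dT$ in Theorem~\ref{thm:realize}. Its squared AIRM distance tends to
\[
\dA^2(T_{N_0}(\nu_1),T_{N_0}(\nu_2))+\dA^2(T_r(\mu_1),T_r(\mu_2)),
\]
and the second term does not depend on $K$. So for large $K$, and then for all sufficiently small $\tau$, the normalized ratio at window $N$ exceeds $2-\sqrt2-1/l$.

Both distances are continuous, so this strict inequality survives the addition of sufficiently small total mass. Add small atoms to make the two supports equal, and pass to the next stage. Choose the masses added at later stages to be summable, and small enough to preserve every earlier inequality. The limiting measures have the required property.
\end{proof}

\subsection{Discussion and Scope}

These results are consistent with the limit theorems of \cite{YLY}, which concern fixed continuous positive spectra. They bound how far those theorems can be made uniform. For a large fixed $\rho$, the ratio $\dT/\dA$ tends to one for each pair of distinct admissible spectra, while its supremum stays of order $\sqrt{\log\log\rho}$ for all large $N$. This is a statement about relative error. At fixed $\rho$, both distances in our examples remain bounded as $N$ grows.

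We treat proper complex scalar processes. The lower bounds are asymptotic, and the construction is not designed for moderate window lengths. The small gap between the two leading constants in \eqref{eq:main} remains open.

\section{Conclusion}

On stationary Gaussian windows of length $N$, the affine-invariant distance can underestimate the Fisher--Rao distance by a factor of order $\sqrt{\log N}$, and by no more. Up to $0.5\%$ in the leading constant, the Toeplitz cone is as distorted as any convex covariance model can be. Bounding the dynamic range by $\rho$ replaces $N$ with $\min\{N,\log\rho\}$ in this order. Neither another congruence-invariant formula nor the removal of global scale reduces the worst-case factor $\Delta_N$.

\end{document}
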